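# Sharp moment conditions for the convergence of component-wise approximate Bayesian computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ABC-Gibbs algorithm explores an intractable posterior by applying approximate Bayesian computation to one parameter block at a time. Its conditionals are in general incompatible, and its convergence has been established under a uniform overlap condition that already fails in linear Gaussian models. We replace this condition by moments of the simulation cost and determine how many moments are needed. For $n$ a priori independent blocks, and under a necessary irreducibility condition, a moment of order $n-1$ gives geometric ergodicity, while no lower order guarantees even a stationary distribution. For two blocks we find the critical order for every prior with a positive density, and we characterise the priors for which bounded cost is enough. When the updates use reference tables of fixed size, uniform ergodicity is shown to depend on the prior alone. The error of the limiting distribution is bounded by average, rather than worst-case, errors of the conditionals.

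## 1. Introduction

Approximate Bayesian computation (ABC) replaces the evaluation of a likelihood by simulation: a proposed parameter is kept when its pseudo-data fall within a tolerance of the observations (Tavaré et al., 1997). Acceptance becomes rare in high dimension, which has motivated schemes that update one component at a time (Kousathanas et al., 2016; Rodrigues et al., 2020). In the ABC-Gibbs algorithm of Clarté et al. (2021), each component has its own summary statistic and tolerance. The approximate conditionals then need not derive from any joint distribution, so the existence of a stationary distribution is itself in question.

Clarté et al. (2021, Theorems 1 and 2) prove geometric convergence when the approximate conditionals overlap uniformly in the conditioning values. They note that the main practical case is a compact parameter space, and they leave relaxations open. We know of no weaker general condition for ABC-Gibbs. Work on incompatible conditionals concerns finite spaces (Heckerman et al., 2000; Lin et al., 2026), or takes stationarity or a drift inequality as a hypothesis (Liu et al., 2014).

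This paper relates convergence to the cost of an update, that is, the expected number of simulations it uses. For arbitrary models, statistics and tolerances, we show that:

i) with a priori independent blocks, prior moments of orders $q_1,\dots,q_n$ of the costs guarantee geometric convergence of every irreducible sampler if and only if $\sum_j(1+q_j)^{-1}\le1$;

ii) with two dependent blocks, the critical order is determined by how strongly the prior ties rare events together, and for smooth strongly log-concave priors a finite order is enough for any $n$;

iii) with reference tables, the sampler is uniformly ergodic if and only if the Gibbs sampler of the prior is;

iv) the limiting distribution is locally Lipschitz in the $L^p$ error of the conditionals.

Point i) is Theorem 1, point ii) is Theorems 2 and 3, and the last two points are Theorems 4 and 5. Section 3 treats hierarchical models.

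Several of the tools have precedents. Schervish & Carlin (1992) used square integrability of the transition density for exact Gibbs samplers. Wang (2017) obtained invariant measures of diffusions from integrability conditions relative to a reference measure, and showed sharpness by a linear example. Our Lemma 1 adapts the theory of uniformly integrable operators (Hino, 2000; Wu, 2000; see also Glück, 2020, who traces the relevant condition to Lotz). The new part is the choice of norms, fitted to a Gibbs sweep, that yield the exact thresholds, together with the matching counter-examples.

## 2. Approximate Bayesian Gibbs sampling without uniform overlap

### 2.1. The sampler and its cost

Let $\theta=(\theta_1,\dots,\theta_n)$, $n\ge2$, range over a product of standard Borel spaces $\Theta_j$. The prior $\pi$ has a density with respect to a product of $\sigma$-finite measures. Let $g_j(\theta)$ be the probability that pseudo-data $x$ simulated under $\theta$ satisfy
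$$d_j\{s_j(x,\theta_{-j}),s_j(x^\star,\theta_{-j})\}<\varepsilon_j ,$$
where $x^\star$ is the observed dataset. Update $j$ proposes $\theta_j$ from the conditional prior until this event occurs. Its cost, assumed finite, and its output distribution are
$$c_j(\theta_{-j})=\Big\{\int g_j(\theta)\,\pi(d\theta_j\mid\theta_{-j})\Big\}^{-1},\qquad K_j(\theta_{-j},d\theta_j)=c_jg_j\,\pi(d\theta_j\mid\theta_{-j}).$$
We write $K$ for the kernel of one sweep through $j=1,\dots,n$.

Total variation distances here take values in $[0,1]$. On this scale, the hypothesis of Clarté et al. (2021) for $n=2$ is
$$\sup_{\theta_1,\theta_1'}\|K_2(\theta_1,\cdot)-K_2(\theta_1',\cdot)\|_{TV}<1. \tag{1}$$

We also allow other updates $K_j$. A *reference* for them is a probability $\lambda$, with a density relative to a product measure, such that
$$K_j(\theta_{-j},d\theta_j)=r_j(\theta)\,\lambda(d\theta_j\mid\theta_{-j})$$
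for some functions $r_j$. We write $\|\cdot\|_p$ for the norm of $L^p(\lambda)$. Unless stated otherwise $\lambda=\pi$. For ABC-Gibbs we then have $r_j=c_jg_j\le c_j$, so
$$\int r_j^{1+q}\,d\pi\le\int c_j^{q}r_j\,d\pi=\int c_j^q\,d\pi. \tag{2}$$

The sampler is called *geometrically ergodic* if there are a stationary distribution $\nu\ll\lambda$, a rate $\gamma<1$ and $M\in L^1(\lambda)$ such that, for almost every $\theta$,
$$\|K^t(\theta,\cdot)-\nu\|_{TV}\le M(\theta)\gamma^t\qquad(t\ge0).$$
The following irreducibility condition is clearly necessary.

**Condition (O).** For $\lambda\otimes\lambda$-almost every $(\theta,\theta')$ there is a $t$ with $\|K^t(\theta,\cdot)-K^t(\theta',\cdot)\|_{TV}<1$.

Condition (O) follows from (1) but involves no uniformity. It holds whenever the prior density and the $g_j$ are positive.

### 2.2. Independent components

Let $S_j\ni j$ be a set of blocks such that $g_j$ depends only on $(\theta_i)_{i\in S_j}$. One may always take $S_j=\{1,\dots,n\}$.

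**Theorem 1.** *Let $q_1,\dots,q_n\in(0,\infty)$.*

*(i) Suppose that the blocks are a priori independent, that $\int c_j^{q_j}d\pi<\infty$ for all $j$, and that*
$$\sum_{j:\,i\in S_j}\frac1{1+q_j}\le1\qquad(i=1,\dots,n). \tag{3}$$
*Then ABC-Gibbs is geometrically ergodic if and only if (O) holds. The same is true of any updates with a product reference $\lambda$ for which $r_j\in L^{1+q_j}(\lambda)$ depends only on the blocks in $S_j$.*

*(ii) If $\sum_{j=1}^n(1+q_j)^{-1}>1$, there is a linear Gaussian model with independent standard normal priors in which, for all positive tolerances, (O) holds and $\int c_j^{q_j}d\pi<\infty$ for all $j$, but ABC-Gibbs has no stationary distribution.*

Proofs are in the Supplementary Material, Sections 6 and 7.

With equal orders the threshold is exactly $n-1$, and the boundary case converges. If each block affects at most $k\ge2$ of the acceptance probabilities, order $k-1$ is enough whatever $n$ is. For two blocks, a finite mean cost suffices; this special case is a Hilbert–Schmidt condition.

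As an example, take $x\sim\mathcal N(\theta_1+\theta_2,\sigma^2)$ with standard normal priors and $s_1=s_2=x$. The supremum in (1) equals one. However, $c_1\le C\exp\{(|\theta_2|+C)^2/(2+2\sigma^2)\}$ is integrable, as is $c_2$, so Theorem 1 applies at every tolerance.

Condition (1) does not imply the moment condition, so the two hypotheses are not nested in general. On a compact space with a product prior and continuous $g_j$, however, the costs are bounded and $K(\theta,\cdot)\le C\pi$. There Theorem 1 gives the full conclusion of Clarté et al. (2021), geometric convergence uniformly in the starting point, from (O) alone.

### 2.3. Dependent components

Take $n=2$ and a prior with marginals $\pi_1,\pi_2$. Define
$$\chi(u)=\sup\Big\{\frac{\pi(A\times B)}{\pi_1(A)+\pi_2(B)}:\ 0<\pi_1(A)+\pi_2(B)\le u\Big\},$$
with $\sup\emptyset=0$. This measures tail dependence in the manner of Ledford & Tawn (1996), but over all rare events rather than half-lines. Call $q\in(0,\infty]$ *admissible* for $\pi$ if every ABC-Gibbs sampler with this prior that satisfies (O) and $c_1,c_2\in L^q(\pi)$ is geometrically ergodic.

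**Theorem 2.** *Let $n=2$ and let the prior density be positive.*

*(i) Let $0<q<\infty$. If $\chi(u)=O(u^{1/q})$ as $u\to0$, every $q'>q$ is admissible. Otherwise $q$ is not admissible.*

*(ii) The order $\infty$ is admissible if and only if $\chi(u)\to0$.*

*The convergence statements hold for any updates with $r_j\in L^{1+q'}(\pi)$ in case (i), and with bounded $r_j$ in case (ii).*

The critical order is therefore
$$q^\ast(\pi)=\inf\{q:\chi(u)=O(u^{1/q})\}.$$

For a bivariate normal prior with correlation $\rho$, the hypercontractive inequality of Nelson (1973) gives $\pi(A\times B)\le\{\pi_1(A)\pi_2(B)\}^{1/(1+|\rho|)}$. Suitably oriented half-lines of probability $u$ have joint probability $u^{2/(1+|\rho|)+o(1)}$. Hence
$$q^\ast=\frac{1+|\rho|}{1-|\rho|}.$$
For a bivariate Student prior, $\pi(\theta_1>z,\theta_2>z)$ and $\pi(\theta_1>z)$ have the same order as $z\to\infty$. Even bounded costs then fail to guarantee geometric convergence, including at zero correlation.

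For any number of dependent blocks we have the following sufficient condition.

**Theorem 3.** *Let the blocks be Euclidean and let the reference $\lambda$ have Lebesgue density proportional to $e^{-U-W}$, where $W$ is bounded, $U$ is $C^2$, and $L_-I\preceq\nabla^2U\preceq L_+I$ with $L_->0$. Put $p=20n^2(L_+/L_-)^2$. If every $r_j$ is in $L^p(\lambda)$, the sampler is geometrically ergodic if and only if (O) holds.*

When $\lambda=\pi$, by (2) it is enough that $\log c_j$ be locally bounded and $o(|\theta_{-j}|^2)$ at infinity. Other references are used in Sections 3 and 4.

### 2.4. Reference tables

In the experiments of Clarté et al. (2021), an update draws a fixed number of candidates and returns the one with the smallest distance. We call *table sampler* any scheme whose update $j$ draws $N_j$ independent candidates from $\pi(\cdot\mid\theta_{-j})$ and returns one of them, by a possibly randomised rule depending on the candidates and $\theta_{-j}$. Let $P$ be the kernel of the exact Gibbs sampler of the prior.

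**Theorem 4.** *For any model, data, statistics and table sizes:*

*(i) the table sampler is uniformly ergodic if and only if $P$ is, and it satisfies (O) if and only if $P$ does;*

*(ii) it is geometrically ergodic if the prior has the form in Theorem 3, or if $n=2$, the prior density is positive and $\chi(u)\to0$.*

Uniform ergodicity is the conclusion of Clarté et al. (2021, Theorems 1 and 2). For table samplers, part (i) is thus a necessary and sufficient condition for that conclusion, and checking it requires no knowledge of the likelihood.

## 3. Component-wise updates in hierarchical models

### 3.1. Theory

Consider a hyperparameter $\alpha$, conditionally independent parameters $\mu_1,\dots,\mu_J$, and datasets $x_i$ that depend only on $\mu_i$. In Algorithm 4 of Clarté et al. (2021), each $\mu_i$ is updated given $\alpha$ by comparing pseudo-data with $x_i^\star$. Then $\alpha$ is proposed from the hyperprior and judged by comparing a simulated $s_\alpha(\mu')$ with the current $s_\alpha(\mu)$. This is a two-block sampler in $(\mu,\alpha)$.

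**Proposition 1.** *If $\alpha$ is updated with a table of size $N$, then for every hierarchical model and every $J$ there is a stationary distribution $\nu$ with*
$$\sup_\theta\|K^t(\theta,\cdot)-\nu\|_{TV}\le(1-2^{1-N})^{t-1}\qquad(t\ge1).$$
*The rate $1-2^{1-N}$ cannot be improved.*

For fixed tolerances, let $\ell_i(\mu_i)$ be the probability of accepting the proposal $\mu_i$.

**Proposition 2.** *Let $\alpha\sim\mathcal N(0,\tau^2)$, $\mu_i\mid\alpha\sim\mathcal N(\alpha,\varsigma^2)$, and $s_\alpha(\mu)=\bar\mu$ with the usual distance. Suppose that each $\log\ell_i$ is locally bounded and that $z^{-2}\log\ell_i(z)$ has a finite limit $-a_i$ as $|z|\to\infty$. Then the sampler is geometrically ergodic, relative to a Gaussian reference, for every $J$ and every $\varepsilon_\alpha>0$.*

Here each conditional escapes to infinity with its conditioning value, so (1) fails for both orderings of the blocks.

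### 3.2. Application: normal and G & K observations

Suppose that group $i$ contains $n_0$ observations from $\mathcal N(\mu_i,\sigma^2)$, summarised by their mean. Then Proposition 2 applies with $a_i=n_0/(2\sigma^2)$.

In the G & K model an observation is $\mu_i+Q(\xi)$, where $\xi$ is standard normal and
$$Q(z)=B\{1+0.8\tanh(gz/2)\}(1+z^2)^kz .$$
Let $B,k>0$ and $g$ be known, and let the distance be continuous in the data, as it is for octiles. A proposal is accepted if every simulated observation lies within some fixed distance of its observed counterpart. We have $|Q(z)|\ge0.2B|z|^{1+2k}$, and $Q'$ grows polynomially. So for large $|\mu_i|$ it suffices that each $\xi$ fall in an interval of polynomially small length, located at $O(|\mu_i|^{1/(1+2k)})$. Hence
$$0\le-\log\ell_i(z)\le C(1+|z|^{2/(1+2k)}),$$
and Proposition 2 applies with $a_i=0$.

Clarté et al. (2021) treat both examples with a compactly supported hyperprior.

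## 4. Accuracy of the limiting distribution

Theorem 3 of Clarté et al. (2021) bounds $\|\nu_\varepsilon-\nu_0\|_{TV}$ under uniform overlap, in terms of the largest error of each conditional over all conditioning values. In our setting neither supremum is needed. Put $p_j=1+q_j$ in the setting of Theorem 1(i), and $p_j=p$ in that of Theorem 3.

**Theorem 5.** *Let a sampler with densities $r_j^0$ satisfy (O) and the hypotheses of Theorem 1(i) or Theorem 3, and let $\nu_0$ be its stationary distribution. There are $\delta_0>0$, $C<\infty$ and $\gamma<1$ with the following property. Any sampler with the same reference and the same sets $S_j$, whose densities satisfy*
$$\delta=\sum_j\|r_j^\varepsilon-r_j^0\|_{p_j}\le\delta_0,$$
*is geometrically ergodic with rate $\gamma$, and $\|\nu_\varepsilon-\nu_0\|_{TV}\le C\delta$.*

Rudolf & Schweizer (2018) give general perturbation bounds when a Lyapunov function is available. On finite spaces, Lin et al. (2026) bound the error of random-scan samplers by conditional errors averaged under the perturbed stationary distribution. In Theorem 5 the average is under the reference, and the existence of $\nu_\varepsilon$ is part of the conclusion.

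Suppose now that the distances are Euclidean and that $s_j(x,\theta_{-j})-s_j(x^\star,\theta_{-j})$ has a Lebesgue density $f_j(u\mid\theta)$. Suppose also that the statistics are conditionally sufficient, meaning that the posterior conditional of $\theta_j$ is proportional to $f_j(0\mid\theta)\pi(d\theta_j\mid\theta_{-j})$.

**Corollary 1.** *Let the posterior $\lambda$ have the form in Theorem 3. Suppose that, for $u$ in a fixed neighbourhood of $0$, each $\log f_j$ is $C^2$ in $u$ with*
$$|\nabla_u\log f_j|\le G(\theta),\qquad\|\nabla^2_u\log f_j\|\le G(\theta)^2,$$
*where $\int e^{aG}d\lambda<\infty$ for some $a>0$. Then ABC-Gibbs is geometrically ergodic for all small tolerances, with a common rate, and*
$$\|\nu_\varepsilon-\lambda\|_{TV}=O(\max_j\varepsilon_j^2).$$

This is the order of the bias of vanilla ABC (Barber et al., 2015).

## 5. Discussion

Compactness is not what makes ABC-Gibbs converge. An update with a moderate cost cannot move far into a set that the conditional prior makes rare, and the thresholds above say when such moves can accumulate over successive sweeps. Theorem 1(ii) shows that they can do so in a linear Gaussian model, at every tolerance, if the statistics are poorly matched.

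Some questions remain. Apart from Proposition 1 our rates are not explicit, since (O) is qualitative. Theorem 2 does not decide the order $q^\ast$ itself for every prior. We do not claim that the exponent in Theorem 3 is sharp, and the critical order for three or more dependent blocks is open.

## 6. Supplementary material: proofs

Throughout, $C$ denotes a finite constant that may change from line to line.

### 6.1. A general convergence criterion

Let $(E,\lambda)$ be a standard Borel probability space. Let $K$ be a Markov kernel that has a $\lambda$-density $k(x,\cdot)$ for almost every $x$, and write $fK=\int f(x)k(x,\cdot)\lambda(dx)$. A *gauge* is a functional
$$\|f\|_\ast=\sup_{w\in\mathcal W}\int|f|w\,d\lambda,$$
where $\mathcal W$ is a family of nonnegative functions with $\int w\,d\lambda\le1$ that contains the constant $1$. A gauge is monotone and countably subadditive, and $\|f\|_1\le\|f\|_\ast\le\|f\|_\infty$. We consider two properties of $K$, for functions of finite gauge.

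- **(T)** For each $\eta>0$ there is $\Lambda_\eta\in(0,\infty)$ such that $\|(fK-\Lambda_\eta\|f\|_1)_+\|_\ast\le\eta\|f\|_\ast$ for all $f\ge0$.
- **(C)** There is an $m\ge1$ such that $\|fK^m\|_\ast\le\frac12\|f\|_\ast$ whenever $\int f\,d\lambda=0$.

By Markov's inequality, applied to the set $\{fK>\|f\|_1/\delta\}$, property (T) holds if
$$\sup\{\|1_A\,(fK)\|_\ast:\ f\ge0,\ \|f\|_\ast\le1,\ \lambda(A)\le\delta\}\to0\qquad(\delta\to0). \tag{4}$$

**Lemma 1.** *Properties (T) and (O) imply (C). Properties (T) and (C) imply geometric ergodicity, with a stationary density of finite gauge and a rate depending only on $m$.*

*Proof.* By (T), every $f$ satisfies
$$\|fK\|_\ast\le\eta\|f\|_\ast+\Lambda_\eta\|f\|_1 . \tag{5}$$
Taking $\eta=1/2$ and using $\|fK\|_1\le\|f\|_1$, we get $\|fK^t\|_\ast\le R\|f\|_\ast$ for all $t$, with $R=1+2\Lambda_{1/2}$.

*First assertion.* Fix $\zeta>0$ and put $\Lambda=\Lambda_{\zeta/(2R)}$. The overlap
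$$o_l(x,y)=1-\|K^l(x,\cdot)-K^l(y,\cdot)\|_{TV}$$
is nondecreasing in $l$. By (O) there are $l$ and $\beta>0$ such that $\lambda^{\otimes2}(o_l<\beta)\le\zeta^2/(8\Lambda^2)$.

Let $\int f\,d\lambda=0$ and $\|f\|_\ast\le1$. Put $F=fK^t$ with $t\ge1$, and $a=\int F_+d\lambda=\int F_-d\lambda\le1/2$. Suppose that $a\ge\zeta$. Property (T) applied to $|f|K^{t-1}$ gives $\|(|F|-\Lambda)_+\|_1\le\zeta/2$. So $F_+\wedge\Lambda$ and $F_-\wedge\Lambda$ both have integral at least $\zeta/2$, and
$$\iint F_+(x)F_-(y)\,o_l(x,y)\,d\lambda^{\otimes2}\ge\beta(\zeta^2/4-\zeta^2/8).$$
The function $FK^l$ is the density of $a^{-1}\iint F_+(x)F_-(y)\{K^l(x,\cdot)-K^l(y,\cdot)\}\,d\lambda^{\otimes2}$. Therefore
$$\|FK^l\|_1\le\frac2a\iint F_+(x)F_-(y)\{1-o_l(x,y)\}\,d\lambda^{\otimes2}\le\|F\|_1-\beta\zeta^2/2 .$$
It follows that $\|fK^t\|_1<2\zeta$ after a number of steps that does not depend on $f$. Thus $\|fK^t\|_1\to0$ uniformly in $f$. Applying (5) to $fK^t$ with $\eta=1/(4R)$ gives (C).

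*Second assertion.* By (C), $\|fK^t\|_\ast\le2R\,2^{-t/m}\|f\|_\ast$ for centred $f$. Applied to $f=1K-1$, this shows that $1K^t$ converges in $L^1$ to a stationary density $v$ of finite gauge. Put $\nu=v\lambda$. For $f\ge0$ we obtain
$$\big\|fK^t-\|f\|_1v\big\|_1\le C2^{-t/m}\|f\|_\ast . \tag{6}$$

To pass to point masses, split $K=K_b+K_u$, with densities $k\wedge L$ and $(k-L)_+$. As $L\to\infty$, $\int K_u(x,E)\lambda(dx)\to0$. For $f\ge0$ with $\|f\|_\ast\le1$, property (T) gives
$$\|fK_u^2\|_1\le\int (fK)(x)\,K_u(x,E)\,\lambda(dx)\le\eta+\Lambda_\eta\int K_u(x,E)\,\lambda(dx).$$
The left side therefore tends to zero uniformly in $f$. Apply (5) to $fK_u^2$ with $\eta=1/(4R)$, and fix $L$ so large that $\|fK_u^3\|_\ast\le1/2$. Then $\int K_u^t(x,E)\lambda(dx)\le2^{-\lfloor t/3\rfloor}$.

We have $K^t=K_u^t+\sum_{s<t}K_u^sK_bK^{t-s-1}$, and $K_u^sK_b(x,\cdot)$ has density at most $LK_u^s(x,E)$. By (6),
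$$\|K^t(x,\cdot)-\nu\|_{TV}\le K_u^t(x,E)+CL\sum_{s<t}K_u^s(x,E)\,2^{-(t-s-1)/m}.$$
The integral of the right side is $O(t\,2^{-t/\max(m,3)})$. Hence $M(x)=\sum_t\gamma^{-t}\|K^t(x,\cdot)-\nu\|_{TV}$ is integrable whenever $2^{-1/\max(m,3)}<\gamma<1$. ∎

### 6.2. A gauge adapted to Gibbs sweeps

Let $(Y_t)$ be the exact Gibbs chain of the reference $\lambda$, indexed by single updates. Thus $Y_0\sim\lambda$, and step $t$ resamples the block $j(t)\equiv t\pmod n$. Suppose that for some $D<\infty$, all $T\ge1$, and all $h_t\ge0$ depending only on the blocks in $S_{j(t)}$,
$$\mathbb E\prod_{t=1}^{nT}h_t(Y_t)\le D^T\prod_{t=1}^{nT}\|h_t\|_{p_{j(t)}} . \tag{7}$$
This is a variant of the hypermixing property of Chiyonobu & Kusuoka (1988). Let $\mathcal W$ consist of $1$ and all functions
$$w(y)=D^{-T}\,\mathbb E\Big\{\prod_{t=1}^{nT}h_t(Y_t)\,\Big|\,Y_0=y\Big\},$$
with $T\ge1$ and $h_t$ as above, of norm at most one. By (7), this family defines a gauge.

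For functions $h_j$ of the blocks in $S_j$, define a kernel $K[h]$ by
$$K[h]\phi(y)=\mathbb E\{h_1(Y_1)\cdots h_n(Y_n)\phi(Y_n)\mid Y_0=y\}.$$
The sampler is $K=K[r]$. It has a $\lambda$-density from almost every point, because $(Y_0,Y_n)$ has a density relative to a product measure and both its marginals are $\lambda$.

Let $w\in\mathcal W$ and let the $h_j$ be nonnegative. By the Markov property, $K[h]w$ is $D\prod_j\|h_j\|_{p_j}$ times an element of $\mathcal W$ with one more sweep. Taking absolute values, we get for all $f$ and $h$
$$\|fK[h]\|_\ast\le D\,\|f\|_\ast\prod_{j=1}^n\|h_j\|_{p_j}. \tag{8}$$

### 6.3. Proof of Theorem 1(i)

We use the following inequality of Finner (1992). Let $\xi_i$ be finitely many independent random elements, and let each $Z_t\ge0$ be a function of $(\xi_i)_{i\in I_t}$. If $p_t\ge1$ and $\sum_{t:\,i\in I_t}1/p_t\le1$ for every $i$, then $\mathbb E\prod_tZ_t\le\prod_t(\mathbb EZ_t^{p_t})^{1/p_t}$.

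Put $p_j=1+q_j$. By (2), it suffices to treat a product reference with $r_j\in L^{p_j}(\lambda)$. The initial blocks and the values drawn by the chain $(Y_t)$ are then independent. A value of block $i$ is present in at most $n$ consecutive states, whose indices $j(t)$ are distinct. It enters $h_t(Y_t)$ only if $i\in S_{j(t)}$. So (3) and Finner's inequality give (7) with $D=1$.

Let $K^{(b)}=K[r_1\wedge b,\dots,r_n\wedge b]$. Since $Y_n$ is independent of $Y_0$, we have $fK^{(b)}\le b^n\|f\|_1$ for $f\ge0$. By telescoping and (8),
$$\|(fK-b^n\|f\|_1)_+\|_\ast\le\|fK-fK^{(b)}\|_\ast\le\|f\|_\ast\sum_j\|(r_j-b)_+\|_{p_j}\prod_{i\ne j}\|r_i\|_{p_i}.$$
The sum tends to zero as $b\to\infty$. Thus (T) holds, and Lemma 1 concludes the proof. ∎

### 6.4. Proof of the convergence statements in Theorem 2

A sweep depends on the current state only through $\theta_2$. It is therefore enough to prove geometric ergodicity of the marginal kernel $\bar K=K_1K_2$ on $(\Theta_2,\pi_2)$. This kernel has a density and inherits (O). We verify (4) for it.

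*Part (i).* We may assume $q'<\infty$. Put $p=1+q'$, and define $e>0$ by $1+e=(1+1/q)(1-1/p)$. Let $u=\pi_1(A)>0$ and $v=\pi_2(B)$. The hypothesis gives $\pi(A\times B)\le C(u+v)^{1+1/q}$. By Hölder's inequality,
$$\int_BK_1(\theta_2,A)\,\pi_2(d\theta_2)=\int_{A\times B}r_1\,d\pi\le C\min\{(u+v)^{1+e},\ u^{1-1/p}\}. \tag{9}$$

Fix $b\in(0,e/2]$ with $b+b/e<1-1/p$, and take $B=\{\theta_2:K_1(\theta_2,A)>u^b\}$. The left side of (9) is then at least $u^bv$. If $v\ge u$, the first bound gives $v\ge u^{b/e}/C$, and the second then gives $u^{b+b/e}\le Cu^{1-1/p}$. This is false for small $u$. So $v<u$ for small $u$, and the first bound yields
$$v\le Cu^{1+e-b}\le Cu^{1+b}.$$
After enlarging $C$, this holds for all $u$.

Put $a=b/(1+b)$. On each $\Theta_j$ use the gauge $\|f\|_\ast=\sup_{A'}\pi_j(A')^{-a}\int_{A'}|f|\,d\pi_j$. For $f\ge0$ on $\Theta_2$, splitting according to $B$ gives
$$\int_A(fK_1)\,d\pi_1\le(u^b+v^a)\|f\|_\ast\le Cu^b\|f\|_\ast .$$
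Applying this to $A\cap A'$, we get $\|1_A(fK_1)\|_\ast\le C\pi_1(A)^{b-a}\|f\|_\ast$. The same bound holds for $K_2$. As $b>a$, composing the two gives (4).

*Part (ii).* Let $r_1,r_2\le N$, and take the $L^2$ norm as the gauge. For $f\ge0$ with $\|f\|_2\le1$, put $g=\mathbb E_\pi(f\mid\theta_1)$ and $h=\mathbb E_\pi(g\mid\theta_2)$. Both have norm at most one, and $f\bar K\le N^2h$.

For $z\ge1$ let $g'=g1_{g>z}$ and $h'=h1_{h>z^2}$. The measures of their supports sum to at most $2z^{-2}$. As in the proof of Cheeger's inequality, we integrate over level sets:
$$\mathbb E_\pi\min(g',h')^2=\int_0^\infty\pi(g'^2>s,\ h'^2>s)\,ds\le2\chi(2z^{-2}).$$
Also $\mathbb E_\pi\max(g',h')^2\le2$, so the Cauchy–Schwarz inequality gives $\mathbb E_\pi g'h'\le2\chi(2z^{-2})^{1/2}$. Therefore
$$\|h'\|_2^2=\mathbb E_\pi gh'\le z\,\mathbb E_\pi h'+\mathbb E_\pi g'h'\le z^{-1}+2\chi(2z^{-2})^{1/2}.$$
This tends to zero as $z\to\infty$, uniformly in $f$. Since $\|1_Ah\|_2\le z^2\pi_2(A)^{1/2}+\|h'\|_2$, (4) follows. ∎

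### 6.5. Proof of Theorem 3

We prove (7) with $p_j=p$ and $S_j=\{1,\dots,n\}$. This is enough, because $1_A(fK)=fK[r_1,\dots,r_{n-1},r_n1_A]$, so that (8) gives (4) and Lemma 1 applies.

A bounded $W$ changes $\lambda$ and its conditionals by bounded factors, which affects only $D$. We may thus assume $W=0$ and $\min U=U(0)=0$. Put $\kappa=L_+/L_-$ and $\Delta_j=U-\min_{\theta_j}U$. The upper Hessian bound shows that the conditional density of block $j$ is at most $Ce^{-\Delta_j}$. The vector $(Y_0,Y_n,\dots,Y_{nT})$ determines the path, and its Lebesgue density is at most $C^Te^{-\mathcal E}$, where
$$\mathcal E=U(y_0)+\sum_{t=1}^{nT}\Delta_{j(t)}(y_t).$$

We bound $\sum_tU(y_t)$ by an estimate of the kind used for cyclic coordinate descent (Beck & Tetruashvili, 2013). For one sweep $y_0,\dots,y_n$, let $V=\sum_j\{\Delta_j(y_{j-1})+\Delta_j(y_j)\}$. Strong convexity gives
$$|y_j-y_{j-1}|^2\le(4/L_-)\{\Delta_j(y_{j-1})+\Delta_j(y_j)\}.$$
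The increments are orthogonal, so $|y_i-y_j|^2\le4V/L_-$. Smoothness gives $|\nabla_jU(y_j)|^2\le2L_+\Delta_j(y_j)$. Hence
$$|\nabla U(y_i)|^2\le2\sum_j|\nabla_jU(y_j)|^2+2L_+^2\sum_j|y_i-y_j|^2\le(4L_++8nL_+^2/L_-)V,$$
and $U(y_i)\le|\nabla U(y_i)|^2/(2L_-)\le5n\kappa^2V$.

Since $U(y_t)-U(y_{t-1})=\Delta_{j(t)}(y_t)-\Delta_{j(t)}(y_{t-1})$, we have $\sum_t\Delta_{j(t)}(y_{t-1})=\mathcal E-U(y_{nT})\le\mathcal E$. The values of $V$ over the $T$ sweeps therefore sum to at most $2\mathcal E$, and
$$\sum_{t=1}^{nT}U(y_t)\le10n^2\kappa^2\mathcal E=p\,\mathcal E/2 .$$
Together with $\mathcal E\ge U(y_0)$, this also gives $\mathcal E/2\ge(2p)^{-1}\sum_{i=0}^TU(y_{ni})$. Using one bound on each half of $\mathcal E$,
$$e^{-\mathcal E}\le\prod_{t=1}^{nT}e^{-U(y_t)/p}\ \prod_{i=0}^Te^{-L_-|y_{ni}|^2/(4p)} .$$
Up to a factor $C^T$, the last product is the path density of the Gibbs chain of the product measure $\Gamma=\mathcal N(0,2pL_-^{-1}I)$. Since $p\ge n$, inequality (7) holds for $\Gamma$ by Section 6.3. Thus
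$$\mathbb E\prod_th_t(Y_t)\le C^T\prod_t\|h_te^{-U/p}\|_{L^p(\Gamma)}\le D^T\prod_t\|h_t\|_p$$
for some $D$, because $\Gamma$ has a bounded density. ∎

### 6.6. Proof of Theorem 4

Let $N=\max_jN_j$. Regard $K_j$ and the prior update $P_j$ as kernels on the full state. For $0\le\phi\le1$, the value of $\phi$ at the returned candidate lies between the product and the sum of its values at all candidates. Hence
$$(P_j\phi)^N\le K_j\phi\le NP_j\phi. \tag{10}$$
By induction and Jensen's inequality, $(P^t\phi)^{A}\le K^t\phi\le AP^t\phi$ with $A=N^{nt}$. The overlap of $K$ can be written as
$$o^K_t(\theta,\theta')=\inf_{0\le\phi\le1}\{K^t\phi(\theta)+K^t(1-\phi)(\theta')\},$$
and likewise for $P$. By convexity,
$$2(o_t^P/2)^A\le o_t^K\le A\,o_t^P .$$
Condition (O) asks that $o_t>0$ for some $t$ at almost every pair. By Dobrushin's criterion, uniform ergodicity is equivalent to $\inf o_t>0$ for some $t$. This proves (i).

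In (ii) the prior density is positive, so $P$ satisfies (O), and hence so does $K$. By (10), $r_j\le N$. Theorem 3 or Theorem 2(ii) now applies. ∎

### 6.7. Proofs for hierarchical models

*Proof of Proposition 1.* As in (10), the new $\alpha$ falls in a set $A$ with probability at least $\pi(\alpha\in A)^N$, whatever $\mu$ is. Any two of its conditional distributions therefore have overlap at least $\min_{0\le z\le1}\{z^N+(1-z)^N\}=2^{1-N}$. So the $\alpha$-chain contracts total variation by the factor $1-2^{1-N}$. The state after sweep $t$ depends on the past only through $\alpha^{(t-1)}$, which gives the bound.

For optimality, let $\alpha$ be uniform on $\{0,1\}$, with $\mu_i=\alpha$, $s_\alpha(\mu)=\mu_1$ and uninformative data. Then $\alpha$ switches value with probability $2^{-N}$, and the second eigenvalue of its chain is $1-2^{1-N}$. ∎

*Proof of Proposition 2.* Since $\ell_i\le1$, we have $a_i\ge0$. Take the Gaussian reference $\lambda\propto e^{-\sum_ia_i\mu_i^2}\pi$, and put $w=\prod_i\ell_i(\mu_i)e^{a_i\mu_i^2}$. For every $\eta>0$, both $w$ and $1/w$ are $O(e^{\eta|\mu|^2})$, so they have all moments. We have $r_\mu=w/\mathbb E_\lambda(w\mid\alpha)$. The Cauchy–Schwarz and Jensen inequalities give $\|r_\mu\|_p\le\|w\|_{2p}\|1/w\|_{2p}<\infty$.

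Next, $\lambda(d\alpha\mid\mu)=\pi(d\alpha\mid\bar\mu)=\mathcal N(b\bar\mu,v)$ for some constants $b,v>0$. The accepted $\alpha$ follows a mixture of the distributions $\mathcal N(bz,v)$ with $|z-\bar\mu|\le\varepsilon_\alpha$. Hence $r_\alpha\le\exp(b\varepsilon_\alpha|\alpha-b\bar\mu|/v)$, which has all moments. Both densities are positive, so (O) holds and Theorem 3 applies. ∎

### 6.8. Proofs of Theorem 5 and Corollary 1

*Proof of Theorem 5.* Use the gauge of Section 6.2. Both sweep kernels, $K_0$ and $K_\varepsilon$, satisfy (T) by Section 6.3 or 6.5. By Lemma 1, there is an $m$ for which $K_0^m$ contracts the gauge of centred functions by a factor $1/4$. For $\delta\le1$, telescoping and (8) give
$$\|f(K_\varepsilon^m-K_0^m)\|_\ast\le C\delta\|f\|_\ast.$$
If also $C\delta\le1/4$, then $K_\varepsilon$ satisfies (C) with this $m$, and Lemma 1 gives geometric ergodicity at a common rate. The stationary densities have finite gauge and satisfy
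$$v_\varepsilon-v_0=(v_\varepsilon-v_0)K_\varepsilon^m+v_0(K_\varepsilon^m-K_0^m).$$
Hence $\|v_\varepsilon-v_0\|_1\le\|v_\varepsilon-v_0\|_\ast\le2C\delta\|v_0\|_\ast$. ∎

*Proof of Corollary 1.* Let $w_j(\theta)$ be the average of $f_j(u\mid\theta)/f_j(0\mid\theta)$ over the ball $|u|<\varepsilon_j$. Conditional sufficiency gives $r_j^\varepsilon=w_j/\mathbb E_\lambda(w_j\mid\theta_{-j})$.

The ratio being averaged lies between $e^{-|u|G}$ and $e^{|u|G}$, and its Hessian has norm at most $2G^2e^{|u|G}$. The linear term of its Taylor expansion averages to zero. Thus
$$|w_j-1|\le\varepsilon_j^2G^2e^{\varepsilon_jG},\qquad1/w_j\le e^{\varepsilon_jG}.$$
For small tolerances it follows that
$$\|r_j^\varepsilon-1\|_p\le2\|w_j-1\|_{2p}\|1/w_j\|_{2p}\le C\varepsilon_j^2 .$$
Apply Theorem 5 to the exact Gibbs sampler of $\lambda$, for which $r_j^0=1$ and $\nu_0=\lambda$. ∎

## 7. Supplementary material: counter-examples

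### 7.1. A transient Gaussian sampler: proof of Theorem 1(ii)

Put $h_j=1/(1+q_j)$, $H=\sum_jh_j>1$ and $u_j=h_j^{1/2}$. Choose $a>1$ such that $a^4(1-h_j)<H-h_j$ for all $j$. Let the $\theta_j$ be independent standard normal, and let the data be conditionally independent with
$$x_j\sim\mathcal N(\theta_j-m_j,\ a-1),\qquad m_j=\frac{a^2u_j}{H-h_j}\sum_{i\ne j}u_i\theta_i .$$
Take $s_j=x_j$ and $x^\star=0$. All transition densities are positive, so (O) holds.

Given $\theta_{-j}$, a simulated $x_j$ has distribution $\mathcal N(-m_j,a)$. Hence $c_j\le C\exp\{(|m_j|+\varepsilon_j)^2/(2a)\}$. Under the prior, $m_j$ is centred normal with
$$q_j\operatorname{var}(m_j)=\frac{a^4q_jh_j}{H-h_j}=\frac{a^4(1-h_j)}{H-h_j}<1 .$$
Therefore $\int c_j^{q_j}d\pi<\infty$.

Given the accepted $x_j$, the new $\theta_j$ has distribution $\mathcal N\{(m_j+x_j)/a,\ 1-1/a\}$. It thus equals $m_j/a$ plus an error whose conditional mean absolute value is at most $\varepsilon_j+1$.

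Suppose that $\theta_i\ge Ru_i$ for all $i$, with $R>0$. Then $m_j/a\ge aRu_j$, and by Markov's inequality the new $\theta_j$ is at least $a^{1/2}Ru_j$ with probability at least $1-C/R$. One sweep therefore replaces $R$ by $a^{1/2}R$, except with probability at most $nC/R$. For large initial $R$, these failure probabilities sum to less than $1/2$.

The region $\{\theta:\theta_i\ge Ru_i\text{ for all }i\}$ is reached from every point with positive probability. So from every point the chain tends to infinity with positive probability. A stationary chain cannot do this, and no stationary distribution exists. ∎

### 7.2. Traps in the prior: proof of the remaining parts of Theorem 2

*Rare sets.* We choose sets $A_k,B_k$ and numbers $\beta_k\in(0,1)$ such that
$$\pi(A_k\times B_k)>\beta_ku_k,\qquad u_k=\pi_1(A_k)+\pi_2(B_k),\qquad\sum_ku_k<\infty .$$
If $q<\infty$ and $\chi(u)$ is not $O(u^{1/q})$, we can take $\beta_k=2^ku_k^{1/q}$. The first inequality then forces $\beta_k<1$, and $\sum_ku_k\le\sum_ku_k\beta_k^{-q}=\sum_k2^{-kq}<\infty$. If $q=\infty$ and the monotone function $\chi$ does not tend to zero, we can take $\beta_k$ constant and $u_k\le2^{-k}$.

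*Pruning.* We use the deletion argument by which one finds a subgraph of large minimum degree. Remove from $A_k$ the points where $\pi(B_k\mid\theta_1)<\beta_k$. Then remove from $B_k$ the points where $\pi(A_k\mid\theta_2)<\beta_k$, and repeat indefinitely. No step decreases $\pi(A_k\times B_k)-\beta_k\pi_1(A_k)-\beta_k\pi_2(B_k)$. The decreasing limits, for which we keep the same names, satisfy
$$\pi(A_k\times B_k)>0,\qquad\pi(B_k\mid\theta_1)\ge\beta_k\ \text{ on }A_k,\qquad\pi(A_k\mid\theta_2)\ge\beta_k\ \text{ on }B_k .$$

*The model.* Put $\zeta_k=\min_{i\le k}\pi(A_i\times B_i)$. By the Borel–Cantelli lemma, almost every $\theta_2$ lies in finitely many $B_k$. If there is a largest $k$ with $\theta_2\in B_k$, set
$$g_1(\theta)=1\quad(\theta_1\in A_k),\qquad g_1(\theta)=\beta_k\zeta_k\quad(\theta_1\notin A_k).$$
For other $\theta_2$ set $g_1=1$. Define $g_2$ symmetrically. These are the acceptance probabilities of the model with independent $x_j\sim\text{Bernoulli}\{g_j(\theta)\}$, with $s_j=x_j$, $x^\star=(1,1)$ and $\varepsilon_j=1/2$. They are positive, so (O) holds.

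When $k$ is the largest index of $\theta_2$, we have $c_1\le1/\beta_k$. Thus $c_1$ is bounded if $q=\infty$, and otherwise $\int c_1^q\,d\pi\le1+\sum_ku_k\beta_k^{-q}<\infty$. The same holds for $c_2$.

*Slow convergence.* Let $D_k=(\bigcup_{i\ge k}A_i)\times(\bigcup_{i\ge k}B_i)$, so that $\zeta_k\le\pi(D_k)\to0$. From almost every starting point in $D_k$, each update made inside $D_k$ leaves it with probability at most $\zeta_k$. With $t_k=\lfloor1/(8\zeta_k)\rfloor$, this gives $K^{t_k}(\theta,D_k)\ge3/4$.

If the sampler were geometrically ergodic, we would have $\nu(D_k)\to0$. Then $M\ge\gamma^{-t_k}/2$ almost everywhere on $D_k$ for large $k$, and
$$\int M\,d\pi\ge\zeta_k\gamma^{-t_k}/2\to\infty ,$$
a contradiction. ∎
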